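# THE NUMBER OF SHADOW PRICES NEEDED WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separable convex program with $N\ge2$ blocks and $m$ coupling inequalities can be priced by $m$ numbers if it has a Kuhn-Tucker vector. We determine how many real numbers are needed when no constraint qualification is assumed. Each block may be charged by a nonlinear schedule, subject to weak duality. The schedules depend on a discrete label, which is not counted, and concavely on $D$ real parameters. For two blocks, the least $D$ that gives every program of finite value an attained dual with no gap is $m(m+1)/2$. If the block sets are polyhedral and the constraints are faithfully convex, it is $m+\lfloor m^2/4\rfloor$. We find the exact values for every $N$. The lower bounds use no continuity or measurability, and they persist if the dual need only supply a finite bound. The same values hold for attained duals with no gap when the schedules are semialgebraic instead of concave.

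## I. INTRODUCTION

Let $m\ge1$ and $N\ge2$. We study the separable program

$$\mu=\inf\Big\{p(x)=\sum_{i=1}^N p_i(x_i):\ g(x)=\sum_{i=1}^N g_i(x_i)\le0,\ \ x_i\in\Omega_i\Big\}\tag{P}$$

Here $\Omega_i\subset R^{n_i}$ is convex, and $p_i$ and the components $g_i^1,\dots,g_i^m$ of $g_i$ are convex on an open convex set $U_i\supset\Omega_i$. The value $\mu$ is finite but need not be attained. If there is a Kuhn-Tucker vector $\lambda\geq 0$, then

$$\mu=\sum_i\inf\{p_i(x_i)+\lambda g_i(x_i):x_i\in\Omega_i\}\tag1$$

Thus $m$ numbers are announced, each block solves its own problem, and the sum of the answers certifies $\mu$.

For programs with no such $\lambda$, Wolkowicz [19] restores the multiplier rule by restricting $x$ to a regularizing set $G$, and interprets the resulting restricted Kuhn-Tucker vector as a vector of shadow prices. There are still only $m$ multipliers. However, $G$ depends on the data of all the blocks, and a wrong $G$ gives an invalid bound. So something more than $\lambda$ must be announced. We ask *how much more*.

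We allow any family of nonlinear price schedules for which weak duality holds, and we count its real parameters. Discrete information, such as the index set of implicit equalities, is free. For families that are concave in the parameters, or semialgebraic, the least counts are as follows.

| Programs | Two blocks | $N$ blocks |
|---|---|---|
| with a Kuhn-Tucker vector | $m$ | $m$ |
| polyhedral $\Omega_i$, faithfully convex constraints | $m+\lfloor m^2/4\rfloor$ | $m+\max_{0\le s\le m}s(m+N-2-s)$ |
| all | $m(m+1)/2$ | $m(m-1)/2+m(N-1)$ |

The second line is the setting of [19, Theorem 2]. There it suffices to announce a subspace of stable perturbations, a price on that subspace, and some quotas. In general a whole flag of subspaces is needed, and for two blocks and large $m$ this doubles the count. One *piecewise* faithfully convex constraint, as allowed in [19, Remark 2], already forces the larger number.

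Replacing a multiplier vector by a sequence of them is an old idea. It underlies the reductions of Abrams and Kerzner [1] and of Borwein and Wolkowicz [3], lexicographic duality [12], hierarchic prices [6], and Ramana's dual [15] and its successors, e.g., [11, 8]. Such constructions give upper bounds, and Theorem 2(a) below is a version of them. Duality with nonlinear price functions is developed in [7, 18].

The closest lower bounds come from the theory of message spaces. Under regularity conditions on the messages, competitive prices have minimal dimension in classical economies [9, 10, 13], while no finite dimension suffices under increasing returns [4]. Nisan and Segal [14] show that verifying an efficient allocation amounts to revealing nonlinear supporting prices. Convex programs without multipliers lie between the two cases, and to our knowledge their count has not been found before. The contributions here are the reduced count under faithful convexity and the matching lower bounds.

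Section III proves the upper bounds and Section IV the lower bounds for concave families. Section V treats convex quadratic programs and semialgebraic families, and ends with two examples.

## II. PRELIMINARIES

Inner products are written by juxtaposition. Let $F$ be the feasible set of (P), and let

$$P^==\{k: g^k(x)=0\text{ for all }x\in F\}$$

A convex function on $U$ is *faithfully convex* [17] if, whenever it is affine on a segment, it is affine on the part of the line through that segment which lies in $U$. Analytic convex functions have this property. We write $v\succeq0$ if $v=0$ or the first nonzero entry of $v$ is positive. Such vectors form a convex cone containing the nonnegative orthant.

We use the following consequence of [16, Theorem 28.2]; see also [19, Lemma 2].

**LEMMA 1** Let $\Omega$ be polyhedral, and let $f,h^1,\dots,h^r$ be convex on an open convex set containing $\Omega$. Suppose that some $x\in\Omega$ satisfies $h(x)\le0$, with $h^k(x)<0$ for each $h^k$ that is not affine on $\Omega$. If $\nu=\inf\{f(x):h(x)\le0,\ x\in\Omega\}$ is finite, then $\nu=\inf_\Omega(f+\lambda h)$ for some $\lambda\ge0$.

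Fix $m$ and $N$; the dimensions $n_i$ are arbitrary. Let $\mathcal C$ be the class of all programs (P) with finite value. Let $\mathcal S\subset\mathcal C$ consist of those with a Kuhn-Tucker vector. Let $\mathcal F\subset\mathcal C$ consist of those in which each $\Omega_i$ is polyhedral and each $g_i^k$ with $k\in P^=$ is faithfully convex on $U_i$.

A *price system with $D$ parameters* consists of a countable set of labels $\tau$ and functions

$$\pi_i(\tau,z;\varepsilon)\in[-\infty,+\infty],\qquad z\in R^D,\quad\varepsilon\in R^m,\quad i=1,\dots,N$$

such that

$$\sum_i\pi_i(\tau,z;\varepsilon_i)\le0\qquad\text{whenever }\sum_i\varepsilon_i\le0\tag2$$

A sum containing $-\infty$ is taken to be $-\infty$. The number $\pi_i(\tau,z;\varepsilon)$ is the charge to block $i$ for using the resources $\varepsilon$. The system is fixed before the program is given. Block $i$ computes

$$d_i(\tau,z)=\inf\{p_i(x_i)+\pi_i(\tau,z;g_i(x_i)):x_i\in\Omega_i\}\tag3$$

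and (2) gives weak duality, $\sum_id_i(\tau,z)\le\mu$.

The system is *exact* on a class of programs if each program in the class has some $(\tau,z)$ with $\sum_i d_i(\tau,z)=\mu$. It is *finite* on the class if each has some $(\tau,z)$ with $\sum_i d_i(\tau,z)>-\infty$.

Since $R$ can be mapped onto $R^D$, counting parameters requires some restriction. We consider two.

- The system is *concave* if $\{(z,r):\pi_i(\tau,z;\varepsilon)\ge r\}$ is convex for all $i,\tau,\varepsilon$. The dual problem for each label is then a concave maximization.
- The system is *semialgebraic* if $\{(z,\varepsilon,r):\pi_i(\tau,z;\varepsilon)\ge r\}$ is semialgebraic for all $i,\tau$.

Ordinary Lagrangian duality gives a system of both kinds with $D=m$. Our main result is the following.

**THEOREM 1** Let

$$D_{\mathcal S}=m,\qquad D_{\mathcal F}=m+\max_{s\in\{0,\dots,m\}}s(m+N-2-s),\qquad D_{\mathcal C}=\frac{m(m-1)}2+m(N-1)$$

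For each $\mathcal X\in\{\mathcal S,\mathcal F,\mathcal C\}$, the number $D_{\mathcal X}$ is the least number of parameters in

(a) a concave system that is exact on $\mathcal X$;

(b) a concave system that is finite on $\mathcal X$;

(c) a semialgebraic system that is exact on $\mathcal X$.

The theorem follows from Corollary 1 and Theorems 3 and 4. Note that $D_{\mathcal F}=m+\lfloor(m+N-2)^2/4\rfloor$ for $N\le m+2$, and $D_{\mathcal F}=m(N-1)$ for $N\ge m+2$.

## III. RANKED KUHN-TUCKER VECTORS

Let $H=\{b\in R^N:\sum_ib_i=0\}$. Given $\ell_1,\dots,\ell_s,\lambda\in R^m$ and *quotas* $b_1,\dots,b_s\in H$, define the *excesses*

$$e_{ji}(\varepsilon)=\ell_j\varepsilon-b_{ji}$$

and define $\pi_i$ by requiring that, for real $r$,

$$\pi_i(\varepsilon)\ge r\iff\big(e_{1i}(\varepsilon'),\dots,e_{si}(\varepsilon'),\ \lambda\varepsilon'-r\big)\succeq0\quad\text{for all }\varepsilon'\ge\varepsilon\tag4$$

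This is legitimate because the admissible $r$ form a closed lower set.

The condition in (4) is convex in $(\ell,b,\lambda,r)$, and it is semialgebraic by the Tarski-Seidenberg theorem. To check (2), suppose that $\sum_i\varepsilon_i\le0$ and $\pi_i(\varepsilon_i)\ge r_i$. Choose $\varepsilon_i'\ge\varepsilon_i$ with zero sum and add the $N$ vectors in (4). This gives $(0,\dots,0,-\sum_ir_i)\succeq0$, so $\sum_ir_i\le0$. Hence (4) defines a concave semialgebraic system whenever, for each label, $(\ell,b,\lambda)$ is an affine function of $z$.

We call $(\ell,b,\lambda)$ a *ranked Kuhn-Tucker vector* for (P) if there are numbers $c_i$ with $\sum_ic_i=\mu$ such that

$$\big(e_{1i}(\varepsilon),\dots,e_{si}(\varepsilon),\ p_i(x_i)+\lambda\varepsilon-c_i\big)\succeq0\qquad\text{for all }x_i\in\Omega_i,\ \varepsilon\ge g_i(x_i)\tag5$$

In that case $d_i\ge c_i$ for the schedules (4), and so $\sum_id_i=\mu$.

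**THEOREM 2** (a) Every program in $\mathcal C$ has a ranked Kuhn-Tucker vector with $\ell_1,\dots,\ell_s$ linearly independent.

(b) Every program in $\mathcal F$ has one for which there are distinct indices $k_1,\dots,k_s$ such that the $k_j$-th entry is positive in $\ell_j$ and zero in $\ell_1,\dots,\ell_{j-1}$.

**PROOF.** (a): Let $X_i^0=\{(x_i,\varepsilon_i):x_i\in\Omega_i,\ \varepsilon_i\ge g_i(x_i)\}$. Call a point of $\prod_iX_i^0$ *admissible* if $\sum_i\varepsilon_i=0$. Then $\mu$ is the infimum of $p$ over admissible points. Fix one such point $(\hat x_i,\hat\varepsilon_i)_i$.

Suppose that $j$ rows have been found. Let $X_i^j$ be the subset of $X_i^0$ on which $e_{1i},\dots,e_{ji}$ vanish, and assume that $\prod_iX_i^j$ contains every admissible point. The sums $\sum_i\varepsilon_i$ over $\prod_iX_i^j$ form a convex subset $B$ of $E_j=\{\ell_1,\dots,\ell_j\}^\perp$, and $0\in B$.

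If $0$ is not interior to $B$ relative to $E_j$, choose $\ell_{j+1}$ nonzero on $E_j$ and nonnegative on $B$. Put $b_{j+1,i}=\ell_{j+1}\hat\varepsilon_i$. Varying only the $i$-th component of the fixed point shows that $e_{j+1,i}\ge0$ on $X_i^j$. At an admissible point these excesses sum to zero, so they all vanish. Thus the construction continues.

After $s\le m$ steps, $0$ is interior to $B$ relative to $E_s$. The function

$$\varphi(\varepsilon)=\inf\Big\{p(x):(x_i,\varepsilon_i)\in X_i^s,\ \sum_i\varepsilon_i=\varepsilon\Big\}$$

is convex on $E_s$, is less than $+\infty$ near $0$, and has $\varphi(0)=\mu$. It therefore has a subgradient $-\lambda$ at $0$. The numbers $c_i=\inf\{p_i(x_i)+\lambda\varepsilon_i:(x_i,\varepsilon_i)\in X_i^s\}$ sum to $\mu$, and (5) holds.

(b): We construct polyhedra $\Omega_i^j\subset\Omega_i$ and index sets $P_j$ such that $\Omega^j=\prod_i\Omega_i^j$ contains $F$, and $g_i^k$ is affine on $\Omega_i^j$ for $k\in P_j$. Start with $\Omega_i^0=\Omega_i$ and $P_0=\emptyset$.

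If some $x\in F$ has $g^k(x)<0$ for all $k\notin P_j$, stop and set $s=j$. Lemma 1 then gives $\lambda\ge0$ such that the numbers $c_i=\inf_{\Omega_i^s}(p_i+\lambda g_i)$ sum to $\mu$.

Otherwise, the program

$$\inf\{t:\ g^k(x)\le t\ \ (k\notin P_j),\quad g^k(x)\le0\ \ (k\in P_j),\quad x\in\Omega^j,\ t\in R\}$$

has value $0$ and satisfies the hypothesis of Lemma 1. Its multiplier $\ell_{j+1}\ge0$ has entries summing to $1$ outside $P_j$, and $\ell_{j+1}g\ge0$ on $\Omega^j$. Hence $\ell_{j+1}g=0$ on $F$. It follows that $\operatorname{supp}\ell_{j+1}\subset P^=$, and that each $x\in F$ has $x_i$ minimizing $\ell_{j+1}g_i$ over $\Omega_i^j$.

Let $b_{j+1,i}$ be this minimum and $S=\Omega_i^{j+1}$ the set of minimizers. Then $b_{j+1}\in H$. Since $\ell_{j+1}g_i$ is constant on the convex set $S$, each $g_i^k$ with $k\in\operatorname{supp}\ell_{j+1}$ is affine on $S$. Apply faithful convexity along the lines in $\operatorname{aff}S$ through a relative interior point of $S$. This shows that $\ell_{j+1}g_i$ is constant on $U_i\cap\operatorname{aff}S$. Therefore $S=\Omega_i^j\cap\operatorname{aff}S$ is polyhedral.

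Put $P_{j+1}=P_j\cup\operatorname{supp}\ell_{j+1}$ and choose $k_{j+1}\in P_{j+1}\setminus P_j$. The process stops after at most $m$ steps. By construction (5) holds for $\varepsilon=g_i(x_i)$. It holds for larger $\varepsilon$ because the $\ell_j$ and $\lambda$ are nonnegative. ∎

**COROLLARY 1** Each $\mathcal X\in\{\mathcal S,\mathcal F,\mathcal C\}$ has an exact system with $D_{\mathcal X}$ parameters and finitely many labels that is both concave and semialgebraic.

**PROOF.** For $\mathcal S$, take $s=0$. For the other classes, observe that (5) is preserved when a row $(\ell_j,b_j)$ is multiplied by a positive number, or when a multiple of it is added to a later row. Here $(\lambda,c)$ counts as the last row, and $\sum_ic_i$ does not change.

In case (a), elimination produces distinct indices $k_1,\dots,k_s$ such that $\ell_j$ has entry $\pm1$ at $k_j$ and $0$ at $k_1,\dots,k_{j-1}$, while $\lambda$ vanishes at all the $k_j$. Put $s$, the indices and the signs in the label. The number of remaining parameters is

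$$\sum_{j=1}^s(m-j+N-1)+(m-s)=m+\sum_{j=1}^s(m+N-2-j)\le D_{\mathcal C}$$

In case (b), use the given indices $k_j$. Subtracting earlier rows from $\ell_j$ does not alter its entries at $k_j,\dots,k_s$. So the columns $k_1,\dots,k_s$ can be reduced to an identity matrix, with $\lambda$ zero there. The number of remaining parameters is

$$(s+1)(m-s)+s(N-1)=m+s(m+N-2-s)\le D_{\mathcal F}\tag6$$

Unused coordinates of $z$ are ignored. ∎

**REMARK 1.** The vector $\lambda$ constructed in Theorem 2(b) is a restricted Kuhn-Tucker vector in the sense of [19], with $G=\Omega^s$. Summing (5) shows that, at the prices $\lambda$, no perturbation in $E=\{\ell_1,\dots,\ell_s\}^\perp$ is worth buying. In (6), $s(m-s)$ numbers locate $E$, another $m-s$ give the price on $E$, and $s(N-1)$ are quotas. Faithful convexity ensures that $E$ and the list $k_1,\dots,k_s$ determine the whole flag.

## IV. LOWER BOUNDS FOR CONCAVE SYSTEMS

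We use two families of test programs, specified by an integer $s$ and index sets $A_1,\dots,A_{s+1}$.

- *Type F:* $0\le s\le m$, and $A_j=\{s+1,\dots,m\}$ for all $j$.
- *Type C:* $s=m$, and $A_j=\{j+1,\dots,m\}$.

A member of the family is given by $\theta=(\theta_1,\dots,\theta_{s+1})\in\Theta=\prod_j\Theta_j$, where

$$\theta_j=(a_j,b_j)\in\Theta_j=(0,\infty)^{A_j}\times H\quad(j\le s),\qquad\theta_{s+1}=\lambda\in\Theta_{s+1}=(0,\infty)^{A_{s+1}}$$

Thus $\dim\Theta$ is the number in (6) for type F, and is $D_{\mathcal C}$ for type C. Put

$$\ell_j\varepsilon=\varepsilon_j+\sum_{k\in A_j}a_{jk}\varepsilon_k,\qquad\lambda\varepsilon=\sum_{k>s}\lambda_k\varepsilon_k$$

and define $e_{ji}$ as before. Let $K_i(\theta)$ be the set of $(\varepsilon,t)\in R^{m+1}$ for which some $u\in R^s$ and $w\ge1$ satisfy

$$e_{ji}(\varepsilon)\ge\frac{u_j^2}{w}-u_{j-1}\quad(1\le j\le s),\qquad t+\lambda\varepsilon\ge-u_s\tag7$$

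where $u_0=0$. This is a variant of the familiar chain of nested squares.

Block $i$ of the program $(P_\theta)$ is chosen so that

$$K_i(\theta)=\{(g_i(x_i),t):x_i\in\Omega_i,\ t\ge p_i(x_i)\}\tag8$$

For type F, take variables $y=(y_k)_{k>s}$, $u\in R^s$, $v\in R^s$ and $w$. Let $\Omega_i=\{v\ge0,\ w\ge1\}$, $U_i=\{w>0\}$, and

$$p_i=-\lambda y-u_s,\qquad g_i^k=y_k\ \ (k>s),\qquad g_i^j=b_{ji}-a_jy+\frac{u_j^2}w-u_{j-1}+v_j\ \ (j\le s)\tag9$$

These functions are analytic and convex on $U_i$. For type C, take variables $(\varepsilon,u,w)$, with $g_i=\varepsilon$ and $p_i=-u_m$. Let $\Omega_i$ be defined by $w\ge1$ and the first $s$ inequalities in (7).

**LEMMA 2** We have

$$K_i(\theta)=\{(\varepsilon,t):(e_{1i}(\varepsilon),\dots,e_{si}(\varepsilon),\ t+\lambda\varepsilon)\succeq0\}\tag{10}$$

The program $(P_\theta)$ has value $0$, attained at a point with $u=0$ and $w=1$.

**PROOF.** Suppose that (7) holds and the first $j-1$ excesses vanish. Then $u_1=\dots=u_{j-1}=0$ in turn, so the next entry in (10) is nonnegative.

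Conversely, suppose that the first nonzero excess is $e_{ji}(\varepsilon)>0$. Take $u_l=0$ for $l<j$, take $u_j=\dots=u_s$ large, and then take $w$ large. If all the excesses vanish, take $u=0$. This proves (10).

Now let $(\varepsilon_i,t_i)\in K_i(\theta)$ and $\varepsilon=\sum_i\varepsilon_i\le0$. Adding the vectors in (10) gives $(\ell_1\varepsilon,\dots,\ell_s\varepsilon,\sum_it_i+\lambda\varepsilon)\succeq0$. The $\ell_j$ and $\lambda$ are nonnegative, so $\sum_it_i\ge0$.

To attain $0$, set $\varepsilon_{ik}=0$ for $k>s$ and solve the triangular system $e_{ji}(\varepsilon_i)=0$, $j\le s$. Since each $b_j\in H$, the solutions sum to zero. ∎

Hence the programs of type F lie in $\mathcal F$. For $s=0$ they are linear and lie in $\mathcal S$.

The next lemma converts separation of convex hulls into dimension. It combines Radon's partition argument with the choice of rational points that Debreu [5] used for the lexicographic order. A set is *somewhere dense* if it is dense in some open ball.

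**LEMMA 3** Let $\Theta=\Theta_1\times\dots\times\Theta_L$, where $\Theta_j$ is a nonempty open subset of a real vector space of dimension $r_j$. Let $z:\Theta\to R^D$ be any map, and let $\sigma$ be any map from $\Theta$ to a countable set. Given $j$, a prefix $\vartheta=(\theta_1,\dots,\theta_{j-1})$, a value $\bar\sigma$, and $I\subset\Theta_j$, write

$$Z(I)=\operatorname{conv}\{z(\theta):\theta\text{ begins with }\vartheta,\ \theta_j\in I,\ \sigma(\theta)=\bar\sigma\}$$

Suppose that, for all $j,\vartheta,\bar\sigma$, every somewhere dense subset of $\Theta_j$ contains $r_j+1$ distinct points such that

$$Z(I)\cap Z(J)=\emptyset\tag{11}$$

for every partition of these points into nonempty sets $I,J$. Then $D\ge r_1+\dots+r_L$.

**PROOF.** Let $R_j=\sum_{l>j}r_l$. We prove the following by downward induction on $j$: for each $(\theta_1,\dots,\theta_j)$ there is a value $\bar\sigma$ such that the points $z(\theta)$, over all extensions $\theta$ with $\sigma(\theta)=\bar\sigma$, have affine hull of dimension at least $R_j$. This is trivial for $j=L$, and the case $j=0$ is the lemma.

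Assume the statement for $j$, and fix $\vartheta$. For each $\theta_j$, choose a value $\bar\sigma$, a coordinate projection $Q:R^D\to R^{R_j}$, and a rational point $q$ interior to $QZ(\{\theta_j\})$. There are only countably many triples $(\bar\sigma,Q,q)$. By Baire's theorem, one of them is chosen on a somewhere dense set.

Take $r_j+1$ points of that set as in the hypothesis. From each corresponding set $Z(\{\theta_j\})$, choose a point that $Q$ maps to $q$. The chosen points are affinely independent, since the signs in an affine dependence would give a partition violating (11). Thus $Z(\Theta_j)$ meets one fiber of $Q$ in dimension at least $r_j$, and its image under $Q$ has dimension $R_j$. Its dimension is therefore at least $r_j+R_j=R_{j-1}$. ∎

To apply Lemma 3 we need a configuration of rates and quotas for which every partition permits a profitable trade.

**LEMMA 4** For any finite index set $A$, there is a set $V\subset R^A\times H$ of $|A|+N$ points with the following property. For each partition of $V$ into nonempty sets $I,J$, there exist $W_i\in\{I,J\}$, $y_i\in R^A$ and $h_i\in R$, $i=1,\dots,N$, such that $\sum_iy_i=0$, $\sum_ih_i=0$, and

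$$h_i+\alpha y_i-\beta_i>0\qquad\text{for all }(\alpha,\beta)\in W_i\text{ and all }i\tag{12}$$

Every sufficiently small perturbation of $V$ in $R^A\times H$ has the same property.

**PROOF.** Let $\delta^k$ denote a unit vector and $\mathbf 1$ the vector of ones. Let $V$ consist of the points $(\delta^k,0)$, $k\in A$, and the $N$ *quota points* $(0,\delta^i-\mathbf 1/N)$. Put $\xi_k=1$ if $(\delta^k,0)\in I$, and $\xi_k=-1$ otherwise.

Suppose first that both sides contain quota points. Let $W_i$ be the side not containing the $i$-th quota point. Let $n_I,n_J\ge1$ be the numbers of indices $i$ assigned to the two sides. Take $h_i=0$, with $y_i=\xi/n_I$ if $W_i=I$ and $y_i=-\xi/n_J$ if $W_i=J$. The left side of (12) is then $1/n_I$, $1/n_J$ or $1/N$.

Otherwise, we may assume that all the quota points are in $I$. Take

$$W_1=J,\quad y_1=-2(N-1)\xi,\quad h_1=-(N-1);\qquad W_i=I,\quad y_i=2\xi,\quad h_i=1\quad(i\ge2)$$

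The left side of (12) is $N-1$ for $i=1$, and at least $1/N$ for $i\ge2$.

The last assertion holds because only finitely many strict inequalities are involved. ∎

**THEOREM 3** A concave system that is finite on the programs $(P_\theta)$, $\theta\in\Theta$, has $D\ge\dim\Theta$. Consequently, a concave system that is finite on $\mathcal X\in\{\mathcal S,\mathcal F,\mathcal C\}$ has $D\ge D_{\mathcal X}$.

**PROOF.** For each $\theta$, choose $\tau(\theta)$, $z(\theta)$ and an integer $\gamma(\theta)\ge0$ such that $d_i(\tau(\theta),z(\theta))\ge-\gamma(\theta)$ for all $i$. We apply Lemma 3 with $\sigma=(\tau,\gamma)$.

Fix a value $(\tau,\gamma)$ and consider the convex sets

$$C_i(\varepsilon,t)=\{z:\pi_i(\tau,z;\varepsilon)\ge-\gamma-t\}$$

By (3) and (8), if $\sigma(\theta)=(\tau,\gamma)$ and $(\varepsilon,t)\in K_i(\theta)$, then $z(\theta)\in C_i(\varepsilon,t)$. By (2), the sets $C_i(\varepsilon_i,t_i)$ have no common point if

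$$\sum_i\varepsilon_i=0,\qquad\sum_it_i<-N\gamma\tag{13}$$

So (11) follows if we find sides $W_i\in\{I,J\}$ and points $(\varepsilon_i,t_i)$ satisfying (13) such that

$$(\varepsilon_i,t_i)\in K_i(\theta)\qquad\text{whenever }\theta\text{ begins with }\vartheta\text{ and }\theta_j\in W_i\tag{14}$$

Indeed, (14) gives $Z(W_i)\subset C_i(\varepsilon_i,t_i)$. Let $\Lambda\subset\Theta_j$ be somewhere dense.

*Case $j\le s$.* Let $\Lambda$ be dense in a ball centered at $(\bar a,\bar b)$. For small $\eta>0$, it contains $(\bar a,\bar b)+\eta V'$, where $V'$ is a perturbation as in Lemma 4 with $A=A_j$. This set has $\dim\Theta_j+1$ points.

Given a partition, take $W_i,y_i,h_i$ from Lemma 4. Define $\varepsilon_i$ to equal $y_i$ on $A_j$, and to vanish in the other coordinates beyond $j$. Put

$$\varepsilon_{ij}=\bar b_i-\bar ay_i+\eta h_i$$

Determine the coordinates $l=j-1,\dots,1$ in turn from $e_{li}(\varepsilon_i)=0$. These equations involve only $\vartheta$. Then $\sum_i\varepsilon_i=0$.

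If $\theta_j=(\bar a,\bar b)+\eta(\alpha,\beta)$ is on the side $W_i$, then

$$e_{ji}(\varepsilon_i)=\eta(h_i+\alpha y_i-\beta_i)>0$$

By (10), (14) holds for every $t_i$, whatever the later components of $\theta$ are. Take $t_i=-\gamma-1$.

*Case $j=s+1$.* Choose $m-s+1$ affinely independent points of $\Lambda$. For any partition there is $y$ with

$$\min_{\lambda\in I}\lambda y-\max_{\lambda\in J}\lambda y>N\gamma$$

Let the last $m-s$ coordinates of $\varepsilon_i$ be $y$ for $i=1$, $-y$ for $i=2$, and $0$ otherwise. Determine the first $s$ coordinates by making all the excesses zero. Put

$$t_1=-\min_{\lambda\in I}\lambda y,\qquad t_2=\max_{\lambda\in J}\lambda y,\qquad t_i=0\quad(i>2)$$

Then (13) and (14) hold, with $W_2=J$ and all other $W_i=I$.

Lemma 3 now gives $D\ge\dim\Theta$. For $\mathcal S$ use type F with $s=0$, for $\mathcal F$ use type F with the best $s$, and for $\mathcal C$ use type C. ∎

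**REMARK 2.** The number $D_{\mathcal C}$ is needed even with polyhedral $\Omega_i$, if one constraint may be a finite maximum of faithfully convex functions. In type C, the excesses $e_{ji}$ with $j\ge2$ involve only the last $m-1$ coordinates $y$. Take $\Omega_i=\{v\ge0,\ w\ge1\}$, $p_i=-u_m$, $g_i^k=y_k$ for $k\ge2$, and

$$g_i^1=b_{1i}-a_1y+v+\max\Big\{\frac{u_1^2}w,\ \max_{j\ge2}\Big(\frac{u_j^2}w-u_{j-1}-e_{ji}(y)\Big)\Big\}$$

Then $e_{1i}(g_i)\ge0$, and equality forces (7). By (10), the right side of (8) lies in $K_i(\theta)$. Conversely, if (7) holds, the maximum is at most $e_{1i}(\varepsilon)$, and $v$ makes up the difference. So (8) holds for these blocks too.

**REMARK 3.** One may insist on a single label, so that the dual is one concave maximization. Using (4) with $m$ unnormalized rows, some possibly zero, gives such a system, exact on $\mathcal C$, with $m(m+N)$ parameters. By Theorem 3 the least number lies between $D_{\mathcal C}$ and $m(m+N)$. We have not determined it exactly.

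## V. QUADRATIC PROGRAMS AND SEMIALGEBRAIC SYSTEMS

The programs above use the function $u^2/w$, which is defined only on a half-space. We now show that the quadratic growth in $m$ does not depend on this.

For type F, let $(Q_\theta)$ be (9) with $w$ fixed at $1$, and let $K_i^1(\theta)\subset K_i(\theta)$ be the corresponding sets. This program has a linear objective, convex quadratic constraints and polyhedral $\Omega_i$. By Lemma 2 its value is $0$ and is attained.

**LEMMA 5** Let $j\le s$ and $c,C>0$. For all small $\eta>0$, and every $\theta$, the set $K_i^1(\theta)$ contains each $(\varepsilon,t)$ such that

$$e_{li}(\varepsilon)=0\ \ (l<j),\qquad e_{ji}(\varepsilon)\ge c\eta,\qquad e_{li}(\varepsilon)\ge-C\eta\ \ (j<l\le s),\qquad t+\lambda\varepsilon\ge-C\eta$$

**PROOF.** In (7), take $w=1$, $u_l=0$ for $l<j$, and $u_j=\dots=u_s=\sqrt{c\eta}$. It suffices that $\sqrt{c\eta}\ge(c+C)\eta$. ∎

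**THEOREM 4** A semialgebraic system that is exact on the programs $(Q_\theta)$ of type F, or on the programs $(P_\theta)$ of type C, has $D\ge\dim\Theta$. Consequently, a semialgebraic system that is exact on $\mathcal X\in\{\mathcal S,\mathcal F,\mathcal C\}$ has $D\ge D_{\mathcal X}$. The bound $D_{\mathcal F}$ already holds for convex quadratic programs with polyhedral $\Omega_i$ and attained infimum.

**PROOF.** Write $d_i(\tau,z;\theta)$ to show the dependence on the program. The sets

$$M_\tau=\Big\{(\theta,z):\sum_id_i(\tau,z;\theta)=0\Big\}$$

are semialgebraic, and their projections cover $\Theta$. We show that, for fixed $\tau$ and $z$, only finitely many $\theta$ have $(\theta,z)\in M_\tau$. Standard dimension theory [2, Chapter 2] then shows that each projection has dimension at most $D$. Baire's theorem gives $D\ge\dim\Theta$.

Suppose that such a fiber is infinite. It then contains an injective $C^1$ arc $\theta(\eta)$ along which the finite semialgebraic functions $d_i(\tau,z;\theta(\eta))$ are $C^1$. Let $j$ be the first index for which $\theta_j(\eta)$ is not constant. We may assume that $\theta_j'(0)\ne0$, and we write $\theta=\theta(0)$.

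Give one block $i_0$ the parameter $\theta(\eta)$, and give the others $\theta$. The resulting values $d_i$ sum to $O(\eta)$. Thus, by (2), there is $C>0$ such that, for small $\eta>0$,

$$\sum_it_i>-C\eta\tag{15}$$

whenever $\sum_i\varepsilon_i=0$ and each $(\varepsilon_i,t_i)$ belongs to the set of its block. That set is $K_i^1$ in type F and $K_i$ in type C.

If $j=s+1$, the two parameters differ only in $\lambda$. The trade in the last case of the proof of Theorem 3 uses $u=0$, and it makes $\sum_it_i$ arbitrarily negative. This contradicts (15).

If $j\le s$, let $\theta_j'(0)=(\alpha,\beta)$. Choose $i_0$ and $y$ with $\kappa=\alpha y-\beta_{i_0}\ne0$. Reversing the arc if necessary, assume that $\kappa>0$. Choose $y_i$ with zero sum and $y_{i_0}=y$. Put $h_i=\kappa/N$ for $i\ne i_0$, and $h_{i_0}=\kappa/N-\kappa$.

Using the parameter $\theta$, let $\varepsilon_i$ equal $y_i$ on $A_j$, put

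$$\varepsilon_{ij}=b_{ji}-a_jy_i+\eta h_i$$

and determine each remaining coordinate $l$ from $e_{li}(\varepsilon_i)=0$. Put $t_i=-\lambda\varepsilon_i-C\eta$. Then $\sum_i\varepsilon_i=0$ and $\sum_it_i=-NC\eta$.

Measured with its own parameter, each block has zero excesses before level $j$, and excess $\kappa\eta/N+o(\eta)$ at level $j$. In type C, (10) shows that $(\varepsilon_i,t_i)$ belongs to the set of its block. In type F, all later entries are $O(\eta)$, so Lemma 5 gives the same conclusion. This again contradicts (15). ∎

This completes the proof of Theorem 1. For concave systems, quadratic programs account for the leading term of $D_{\mathcal F}$ when $N$ is fixed.

**THEOREM 5** A concave system that is exact on the convex quadratic programs with polyhedral $\Omega_i$ and attained infimum has $D\ge\lfloor(m+1)^2/4\rfloor$.

**PROOF.** Use $(Q_\theta)$ with all quotas zero, so that each $\Theta_j$ is replaced by $(0,\infty)^{m-s}$. Choose $\tau(\theta),z(\theta)$ with $\sum_i d_i=0$. Let $Y_\tau$ be the set of $z$ at which the numbers $\pi_i(\tau,z;0)$ are finite and sum to zero. Concavity and (2) imply that $Y_\tau$ is convex and that each $\pi_i(\tau,\cdot\,;0)$ is affine on it.

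Since $(0,0)\in K_i^1(\theta)$, we have $d_i\le\pi_i(\tau(\theta),z(\theta);0)$. Summing and using (2) forces equality. Hence, if $\tau(\theta)=\tau$ and $(\varepsilon,t)\in K_i^1(\theta)$, then $z(\theta)$ lies in the convex set

$$C_i(\varepsilon,t)=\{z\in Y_\tau:\pi_i(\tau,z;\varepsilon)\ge\pi_i(\tau,z;0)-t\}$$

The sets $C_i(\varepsilon_i,t_i)$ have no common point if $\sum_i\varepsilon_i=0$ and $\sum_it_i<0$.

We apply Lemma 3 with $\sigma=\tau$, choosing affinely independent points at every level. For $j=s+1$, the argument of Theorem 3 applies with $\gamma=0$.

For $j\le s$, a point of $Z(I)\cap Z(J)$ would involve only finitely many parameters $\theta$. Choose $h,y$ such that $h+ay$ is positive for $a\in I$ and negative for $a\in J$. Let $\varepsilon$ have last coordinates $y$, with $\varepsilon_j=h$, $\varepsilon_l=-a_ly$ for $l<j$, and $\varepsilon_l=0$ for $j<l\le s$.

By Lemma 5, for small $\eta>0$ we have $(\eta\varepsilon,-\eta)\in K_1^1(\theta)$ for those $\theta$ over $I$, and $(-\eta\varepsilon,-\eta)\in K_2^1(\theta)$ for those over $J$. Assign $(0,0)$ to the other blocks. The supposed point then lies in all $N$ sets $C_i$, which is impossible.

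Thus $D\ge(s+1)(m-s)$. Now maximize over $s$. ∎

For concave systems on this quadratic class, the exact number lies between $\lfloor(m+1)^2/4\rfloor$ and $D_{\mathcal F}$. We leave it open.

**EXAMPLE 1.** Let $m=N=2$, $a,c>0$ and $b\in R$. Consider

$$\begin{aligned}\mu=\inf\ &(-cy_1-u_1)+(-cy_2-u_2)\\ \text{s.t. }&(b-ay_1+u_1^2)+(-b-ay_2+u_2^2)\le0\\ &y_1+y_2\le0\end{aligned}$$

With right-hand side $\varepsilon$, the optimal value is $-c\varepsilon_2-\sqrt{2(\varepsilon_1+a\varepsilon_2)}$ when $\varepsilon_1+a\varepsilon_2\ge0$. So there is no Kuhn-Tucker vector. The vector $\lambda=(0,c)$ is a restricted Kuhn-Tucker vector for $G=\{u_1=u_2=0\}$.

To let the blocks impose $G$ separately, one announces the exchange rate $\ell_1=(1,a)$ and the quotas $(b,-b)$. The announcement thus consists of the three numbers $a,b,c$. With slack variables added, these programs are the family $(Q_\theta)$ for $s=1$. By Theorem 4, no semialgebraic system prices that family exactly with two numbers.

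**EXAMPLE 2.** Let $m=3$ and $N=2$. The programs of type C have

$$\ell_1=(1,a_{12},a_{13}),\qquad\ell_2=(0,1,a_{23}),\qquad\ell_3=(0,0,1)$$

and one free quota at each level. They need six parameters. In $\mathcal F$, a first row with full support makes all three constraints affine on a polyhedron, and the reduction stops there. The counts (6) for $s=0,1,2,3$ are $3,5,5,3$, so five parameters always suffice. For two blocks, this is the smallest $m$ at which faithful convexity lowers the count.
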